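# Exact Asymptotic Minimax Risk in Partial Linear Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The partial linear model $y_i=\xi_i'\beta+f(t_i)+\varepsilon_i$ is considered with regressors $\xi_i=g(t_i)+\eta_i$. The functions $f$ and $g$ lie in Sobolev-type ellipsoids with common axes, known radii and known orders $\alpha$ and $\gamma$, measured relative to the dimension of $t$. The parameter $\beta$ is bounded, the $\eta_i$ are independent and identically distributed with eight moments, and the errors are restricted only through their first two conditional moments. The minimax mean-squared error over all estimators is evaluated with explicit constants, to first order when $\alpha+\gamma\le\frac12$ and to second order when $\alpha+\gamma>\frac12$. The one exception is the line $\gamma=\alpha+\frac12$, on which only the order of the second term is found. Partial residual estimators attain the bounds. For normal $\varepsilon$ and $\eta$, with $\alpha+\gamma>\frac12$ and $|\alpha-\gamma|<\frac12$, the exact second-order constant is identified as the value of a limiting normal problem. It is strictly smaller than the first constant, by at most 20%, and no estimator linear in the responses attains it.

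*Keywords*: MINIMAX RISK; PARTIAL LINEAR MODELS; PARTIAL RESIDUALS; PINSKER'S CONSTANT; SECOND-ORDER EFFICIENCY

## 1. INTRODUCTION

This paper concerns estimation of the $p$ vector $\beta$ in the model

$$y_i=\xi_i'\beta+f(t_i)+\varepsilon_i,\qquad \xi_i=g(t_i)+\eta_i\qquad(1\le i\le n),\tag{1.1}$$

where the $t_i$ are fixed, $f$ and $g$ are unknown, $\operatorname{var}(\varepsilon_i)=\sigma^2$ and $\operatorname{var}(\eta_i)=V$. Rice (1986) found that dependence of $\xi$ on $t$ can make the bias of a partial smoothing spline exceed its standard error. Speckman (1988) overcame this by removing a kernel smooth from both the responses and the regressors before applying least squares; see also Robinson (1988). Suppose that $f$ and $g$ have $\nu$ derivatives and that the kernel has order $\nu$ and bandwidth $b$. Speckman's theorem 2 states that the bias is $O\{b^{2\nu}+b^\nu(nb)^{-1/2}\}$, and that the variance is $\sigma^2V^{-1}/n+o(1/n)$ if $nb^2\to\infty$ and $nb^{4\nu}\to0$.

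Many smoothers and bandwidths give this same leading term. The theorem does not choose between them, and it does not say whether some other kind of estimator would be better. Nor does it cover functions so rough that the leading term is out of reach.

Later work answers parts of these questions. Let $\alpha$ and $\gamma$ be the numbers of derivatives of $f$ and $g$ divided by the dimension of $t$. Donald and Newey (1994) showed that series estimators are efficient when $\alpha+\gamma>\frac12$. Robins *et al.* (2009) obtained lower bounds with the same threshold for related functionals. Gu (2026) and Hu and Simchi-Levi (2026) give minimax rates when the nuisance functions are fitted by general learning methods. These results concern rates and first-order efficiency. Heckman (1988) and Armstrong *et al.* (2020) constructed minimax linear procedures conditionally on the regressors, a formulation in which the smoothness of $g$ does not enter the optimization.

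The closest work is on second-order terms. Linton (1995) expanded a partial residual estimator to second order and optimized its bandwidth, without a lower bound for other estimators. Golubev and Härdle (2000, 2002) proved second-order minimaxity, with the constant of Pinsker (1980), in a setting that corresponds essentially to $g=0$. Dalalyan *et al.* (2006) carried that theory over to shift estimation. To our knowledge the exact minimax mean-squared error has not been found when $g$ is unknown, which is the case that prompted the papers of Rice and Speckman.

We determine it here. The constant for $g=0$ remains correct when $\gamma>\alpha+\frac12$. When $|\alpha-\gamma|<\frac12$, which includes Speckman's case $\alpha=\gamma$, the second term is of larger order and involves Pinsker's constant for the *sum* of the two orders. A third formula applies when $g$ is rougher still. At $\alpha+\gamma=\frac12$ the usual variance is inflated by an explicit factor, and below this threshold we obtain the exact constant of the slower rate.

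Sections 2 and 3 describe the smoothness classes and the estimators. Section 4 gives the main theorems, for errors that are only assumed to be conditionally uncorrelated with constant variance. Section 5 treats normal errors, where non-linear estimators can do better. Section 6 verifies the conditions in two examples, and the proofs are in Appendix A.

## 2. SMOOTHNESS CLASSES

In matrix form, model (1.1) is $y=X\beta+f+\varepsilon$ with $X=g+\eta$. Let $e_1,\dots,e_n$ be an orthonormal basis of $\mathbb R^n$, and put $f_k=e_k'f$ and $g_k=g'e_k\in\mathbb R^p$. We consider the ellipsoids

$$\sum_k a_k^2f_k^2\le n\sigma^2L^2,\qquad \sum_k b_k^2(z'g_k)^2\le nM^2\,z'Vz\quad(z\in\mathbb R^p).\tag{2.1}$$

The basis and the non-negative numbers $a_k$ and $b_k$ may depend on $n$. Roughly, $a_k\approx k^\alpha$ and $b_k\approx k^\gamma$, where $\alpha,\gamma>0$. The radii $L,M>0$ are signal-to-noise ratios.

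Throughout, $s=\alpha+\gamma$ and $\Lambda=LM$. The frequencies that determine the risk are those of order

$$m=\begin{cases}n^{1/(2\alpha+1)}&\text{if }\gamma\ge\alpha+\frac12,\\ n^{2/(2s+1)}&\text{if }|\alpha-\gamma|<\frac12\text{ and }s>\frac12,\\ n^{1/(2\alpha)}&\text{if }\gamma\le\alpha-\frac12,\\ n&\text{if }s\le\frac12.\end{cases}\tag{2.2}$$

The growth condition that we need is the following.

*Condition G.* Whenever $k/m\to u\in[0,\infty]$ as $n\to\infty$, we have $a_k/m^\alpha\to h(u)^\alpha$ and $b_k/m^\gamma\to h(u)^\gamma$. Here $h(u)=u$ if $s>\frac12$. If $s\le\frac12$, $h$ may be any function that is continuous on $[0,1]$ and positive on $(0,1]$.

## 3. WEIGHTED PARTIAL RESIDUAL ESTIMATORS

Given a profile $w(u)$ and a small $\delta>0$, let $w_k=w(k/m)$ for $k>\delta m$ and $w_k=0$ otherwise. Define

$$\hat\beta_w=(X'WX)^{-1}X'Wy,\qquad W=\sum_kw_ke_ke_k'.\tag{3.1}$$

This is Speckman's estimator with smoother matrix $I-W^{1/2}$. To estimate $c'\beta$ we truncate $c'\hat\beta_w$ to the range of that parameter, and use zero if $X'WX$ is singular.

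Two families of profiles are needed. The first is $\min(1,\kappa u^s)$, which is associated with Pinsker's constant

$$\Pi(s,\Lambda)=\min_{\kappa>0}\Big\{\int_0^\infty(1-\kappa u^s)_+^2\,du+\kappa^2\Lambda^2\Big\}=\{(2s+1)\Lambda^2\}^{1/(2s+1)}\Big(\frac s{s+1}\Big)^{2s/(2s+1)}.\tag{3.2}$$

For the second, put $F(u)=L^2u^{-2\alpha}$. For $\mu\ge0$ let $w_\mu(u)$ be the smaller of 1 and the positive root $w$ of

$$\{1+F(u)\}w^2-2w=\mu u^{2\gamma}.\tag{3.3}$$

In particular $w_0=\min\{1,2/(1+F)\}$, and $w_\mu(u)=1$ for $u\ge L^{1/\alpha}$.

## 4. ASYMPTOTIC BEHAVIOUR

The quantities $p,\sigma,V,\alpha,\gamma,L,M$ and the constants $B_0>0$ and $C_0\ge105$ below are fixed and known.

*Assumptions.*

(a) The rows $\eta_i'$ of $\eta$ are independent and identically distributed, with mean zero and positive definite covariance matrix $V$. Also $E(z'\eta_i)^8\le C_0(z'Vz)^4$ for all $z$.

(b) $E(\varepsilon\mid X)=0$ and $\operatorname{var}(\varepsilon\mid X)=\sigma^2I$.

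(c) $\beta'V\beta\le\sigma^2B_0^2$.

(d) $f$ and $g$ satisfy inequalities (2.1), and condition G holds.

Assumption (b) is all that Speckman's bias and variance calculations require of the errors. It allows them to be dependent and their law to depend on $X$. The restriction on $C_0$ ensures that normal $\eta$ is admitted.

For a fixed $c\neq0$, define the standardized minimax risk

$$R_n=\inf_T\sup\frac{E(T-c'\beta)^2}{\sigma^2c'V^{-1}c}.$$

The infimum is over all estimators, and the supremum is over all parameters and distributions satisfying assumptions (a)–(d). The expectation is over both $\eta$ and $\varepsilon$. The value of $R_n$ does not depend on $c$.

**Theorem 1.** Under assumptions (a)–(d), if $\alpha+\gamma>\frac12$ and $\gamma\ne\alpha+\frac12$, then

$$R_n=\frac1n+\{D+o(1)\}\frac m{n^2},\tag{4.1}$$

where

(i) $D=\Pi(\alpha,L)$ if $\gamma>\alpha+\frac12$;

(ii) $D=\Pi(\alpha+\gamma,LM)$ if $|\alpha-\gamma|<\frac12$;

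(iii) $\displaystyle D=L^{1/\alpha}\int_0^1\Big(\frac{1-u^{2\alpha}}{1+u^{2\alpha}}\Big)^2du$ if $\gamma<\alpha-\frac12$;

(iv) $\displaystyle D=\min_{\mu\ge0}\Big\{\mu M^2+\int_0^\infty(1-w_\mu)^2\,du\Big\}$ if $\gamma=\alpha-\frac12$.

If $\gamma=\alpha+\frac12$, then $R_n-1/n$ is of exact order $m/n^2$.

**Theorem 2.** Under assumptions (a)–(d), if $\alpha+\gamma=\frac12$, then

$$nR_n\to\frac1{1-D_0},\qquad D_0=\min_{\kappa>0}\Big\{\int_0^1(1-\kappa h^{1/2})_+^2\,du+\kappa^2\Lambda^2\Big\}\in(0,1).\tag{4.2}$$

If $\alpha+\gamma<\frac12$, then

$$n^{2s}R_n\to\Lambda^2\Big/\Big(\int_0^1h^s\,du\Big)^2.\tag{4.3}$$

Each of expressions (4.1)–(4.3) is attained by estimator (3.1), with $\delta\to0$ sufficiently slowly and with the profile in the following table. In each row $\kappa$ or $\mu$ is the minimizer in the corresponding constant. In cases (iii) and (iv) the profile is computed with $L^2$ replaced by $(1+2\delta)L^2$.

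| Case | Profile $w(u)$ |
|---|---|
| (i) | $\min(1,\kappa u^\alpha)$ |
| (ii) | $\min(1,\kappa u^s)$ |
| (iii) | $w_0(u)$ |
| (iv) | $w_\mu(u)$ |
| $s=\frac12$ | $\min\{1,\kappa h(u)^{1/2}\}$ |
| $s<\frac12$ | $h(u)^s$ |

*Remarks.* Equation (4.1) says that the unknown functions cost about $Dm$ observations. The cases can be understood informally as follows. For $p=\sigma=V=1$, the number of observations lost by estimator (3.1) is approximately

$$\sum(1-w_k)^2+\sum w_k^2f_k^2+\Big(\sum w_kf_kg_k\Big)^2-\sum w_k(2-w_k)g_k^2 .$$

The first term is the price of discarding low frequencies. It is balanced against the second term in case (i), and against the third, the squared bias, in case (ii). The last term is the information about $\beta$ supplied by $g$ itself. In case (iii) it cancels the squared bias, which is why neither $\gamma$ nor $M$ appears in the answer.

When $h(u)=u$, the limit (4.2) is $(1-2\Lambda/\sqrt6)^{-1}$ for $\Lambda^2\le\frac16$ and $\frac98+\frac94\Lambda^2$ otherwise. The limit (4.3) is then $(s+1)^2\Lambda^2$.

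## 5. NORMAL ERRORS

In cases (ii)–(iv) the least favourable errors are dependent and not normal. Let $R_n^N$ be the minimax risk when $\eta$ and $\varepsilon$ are in addition normal and independent. In case (ii) its second term is governed by the following finite dimensional problems.

A *grid* is a sequence $0<u_0<\dots<u_J$, with spacings $l_j=u_j-u_{j-1}$. Let $\mathcal T$ be the compact set of $(\theta_j,\phi_j,\chi_j)_{1\le j\le J}$ such that

$$\phi_j,\chi_j\ge0,\qquad\theta_j^2\le\phi_j\chi_j,\qquad\sum u_j^{2\alpha}\phi_j\le L^2,\qquad\sum u_j^{2\gamma}\chi_j\le M^2.$$

Here $\phi_j$, $\chi_j$ and $\theta_j$ stand for scaled sums of $f_k^2$, $g_k^2$ and $f_kg_k$ over a band of frequencies. We are to estimate $\sum\theta_j$ under squared error from independent observations $N(\theta_j,l_j)$, together with the following information.

- If $\alpha=\gamma$, we also have independent observations $N(\phi_j,2l_j)$ and $N(\chi_j,2l_j)$.
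- If $\alpha>\gamma$, the vector $\chi$ is known.
- If $\alpha<\gamma$, the vector $\phi$ is known.

Let $r(\mathcal T)$ be the minimax risk, maximized over the known vector if there is one. Let $\rho$ be the supremum of $r(\mathcal T)$ over all grids.

**Theorem 3.** Suppose that assumptions (a)–(d) hold and that $\eta$ and $\varepsilon$ are normal and independent. If $\alpha+\gamma>\frac12$ and $|\alpha-\gamma|<\frac12$, then

$$R_n^N=\frac1n+\{\rho+o(1)\}\frac m{n^2},\tag{5.1}$$

and

$$0.8\,\Pi(s,\Lambda)\le\rho<\Pi(s,\Lambda).\tag{5.2}$$

If $\gamma>\alpha+\frac12$ or $\alpha+\gamma<\frac12$, then $R_n^N$ satisfies expression (4.1) or (4.3) respectively, with the same constant.

*Remarks.* The risk of an estimator that is linear in $y$, with coefficients depending arbitrarily on $X$, involves only the first two conditional moments of $\varepsilon$. The lower bound in theorem 1 is proved with normal $\eta$, so it applies to such estimators in the normal model also. Hence, in case (ii) with normal errors, no kernel, spline, series or difference estimator whose tuning does not depend on $y$ is second-order minimax. The estimator attaining equation (5.1) is given in equation (A.9).

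We have no closed form for $\rho$. Nor have we determined the constant for normal errors when $\gamma\le\alpha-\frac12$, $\gamma=\alpha+\frac12$ or $s=\frac12$.

## 6. EXAMPLES

*Example 1.* Let the $t_i$ be distinct points of $[0,1]$, and for an integer $\nu\ge1$ suppose that

$$\int_0^1(f^{(\nu)})^2\le\sigma^2L_0^2,\qquad\int_0^1(z'g^{(\nu)})^2\le M_0^2\,z'Vz\quad(z\in\mathbb R^p).$$

No boundary conditions are imposed. Assume that the empirical distribution function of the $t_i$ is uniformly within $o(n^{-2/(4\nu+1)})$ of a distribution function with continuous positive density $q$. This holds for equally spaced points, for quantiles of $q$, and almost surely for a random sample from $q$. These are the three designs mentioned by Speckman (1988).

Appendix A shows that assumption (d) holds in the basis of Demmler and Reinsch (1975), with

$$\alpha=\gamma=\nu,\qquad\Lambda=L_0M_0\Big(\pi^{-1}\int_0^1q^{1/(2\nu)}\Big)^{2\nu}.$$

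Therefore

$$nR_n=1+\{\Pi(2\nu,\Lambda)+o(1)\}\,n^{-(4\nu-1)/(4\nu+1)}.$$

The same exponent arises from Linton's (1995) bandwidth optimization. Theorem 1 shows that no estimator improves on it, and supplies the constant.

For $k>\delta m$, the optimal smoother $I-W^{1/2}$ has eigenvalues $\{1-\kappa^{1/2}(k/m)^\nu\}_+$. This is the form of the minimax spline of Speckman (1985), but with less smoothing than is optimal for estimating $f$. For $\nu=2$ the relative excess risk is of order $n^{-7/9}$. By comparison, at the bandwidth $n^{-1/5}$ the leading bias term in Speckman's theorem 2, when it does not vanish, contributes a relative excess of order $n^{-3/5}$.

*Example 2.* Let the $t_i$ form a regular lattice on the $d$-dimensional torus. Take the real discrete Fourier basis, ordered by the length of the frequency $j$. Put $a_k=(\omega_d|j|^d)^\alpha$ and $b_k=(\omega_d|j|^d)^\gamma$, where $\omega_d$ is the volume of the unit ball. Then inequalities (2.1) bound discrete Sobolev seminorms of arbitrary positive orders $\alpha d$ and $\gamma d$.

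Counting lattice points in balls gives condition G. When $s\le\frac12$, $h$ is the quantile function of $\omega_d|U|^d$, with $U$ uniform on $[-\frac12,\frac12]^d$. Thus every case of theorems 1–3 occurs.

## APPENDIX A: PROOFS OF THEOREMS

After linear changes of variable we may take $\sigma=1$, $V=I$ and $c=(1,0,\dots,0)'$, so that $|\beta|\le B_0$. A subscript $k$ on a vector denotes its coordinate along $e_k$, and $h_k=h(k/m)$. We always let $n\to\infty$ first and $\delta\to0$ afterwards. Constants may depend on $\delta$, and a diagonal argument gives a sequence $\delta_n\to0$ for the estimators. Integrals in $u$ are over $(0,\infty)$ if $s>\frac12$ and over $(0,1)$ otherwise.

Put $F_k=nL^2/a_k^2$ and $G_k=nM^2/b_k^2$. Inequalities (2.1) become $\sum f_k^2/F_k\le1$ and $\sum g_kg_k'/G_k\le I$. By condition G, uniformly in $k>\delta m$,

$$F_k=nm^{-2\alpha}L^2\{h_k^{-2\alpha}+o(1)\},\qquad G_k=nm^{-2\gamma}M^2\{h_k^{-2\gamma}+o(1)\}.\tag{A.1}$$

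The scale factors are as follows.

| Region | $nm^{-2\alpha}$ | $nm^{-2\gamma}$ | Product |
|---|---|---|---|
| $\gamma\ge\alpha+\frac12$ | $m$ | $m^{1+2\alpha-2\gamma}$ | $m^{2+2\alpha-2\gamma}$ |
| case (ii), or $s=\frac12$ | $m^{1/2+\gamma-\alpha}$ | $m^{1/2+\alpha-\gamma}$ | $m$ |
| $\gamma\le\alpha-\frac12$ | $1$ | $m^{2\alpha-2\gamma}$ | $m^{2\alpha-2\gamma}$ |
| $s<\frac12$ | $n^{1-2\alpha}$ | $n^{1-2\gamma}$ | $n^{2-2s}$ |

Let $\kappa$ be the minimizer in equation (3.2) or (4.2), and put $w=\min(1,\kappa h^s)$ and $\Gamma=\kappa\Lambda$. Setting the derivative in $\kappa$ equal to zero gives

$$\int(1-w)h^s=\Gamma\Lambda,\qquad\int w(1-w)=\Gamma^2,\qquad\int(1-w)=\int(1-w)^2+\Gamma^2.\tag{A.2}$$

The last quantity is the minimum itself.

**Lemma 1.** Let $(w_k)$ be a positive multiple of weights in $[0,1]$ that vanish for $k\le\delta m$ and have sum at least $c_0n$, where $c_0>0$ is fixed. With maxima taken over $k>\delta m$, put

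$$Q=\sum(2w_k-w_k^2)-(1+\delta)\max w_k^2F_k-\max G_k\big[w_k^2\{1+(1+\delta)F_k\}-2w_k\big]_+ .$$

If $Q>0$, the maximum risk of the truncated estimator (3.1) is at most $1/Q+O(n^{-2}+n^{-1-2s})$.

*Proof.* Define

$$A=\Big(\sum w_k\Big)I+g'Wg,\qquad B=\Big(\sum w_k^2\Big)I+g'W^2g+(1+\delta)\big(\|Wf\|^2I+g'Wff'Wg\big).$$

We first show that the risk is at most

$$c'A^{-1}BA^{-1}c+O(n^{-2}+n^{-1-2s}).\tag{A.3}$$

Neither the estimator nor $A^{-1}BA^{-1}$ changes when $W$ is rescaled, so for this step we take the multiple to be 1.

Let $\hat A=X'WX$, $\hat B=X'W^2X$ and $z=X'Wf$. Then $E\hat A=A\ge c_0nI$ and $E\hat B+(1+\delta)Ezz'=B$. By equation (A.1), $g'Wg=o(n)$. The Cauchy–Schwarz inequality gives

$$\|Wf\|^2\le\max w_k^2F_k,\qquad g'Wff'Wg\le\sum w_k^2F_k\,g_kg_k'.\tag{A.4}$$

From the table, $H=\|Wf\|^2+|g'Wf|^2=O(n+n^{2-2s})$.

We use the inequalities of Whittle (1960). For independent centred variables with bounded eighth moments, the fourth central moment of a linear or quadratic form is at most a constant times the square of the sum of its squared coefficients. Put $\Delta=\|\hat A-A\|+\|\hat B-E\hat B\|$. Applying these inequalities to linear combinations of the columns of $\eta$ gives $E\Delta^4=O(n^2)$ and $E|z|^4=O(H^2)$.

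The complement of $\Omega=\{\Delta\le c_0n/2\}$ therefore has probability $O(n^{-2})$, and the loss there is at most $4B_0^2$. On $\Omega$, assumption (b) bounds the risk given $X$ by

$$c'\hat A^{-1}\hat B\hat A^{-1}c+(c'\hat A^{-1}z)^2.$$

Expand the first term about $(A,E\hat B)$. On $\Omega$ the remainder is $O(\Delta^2/n^3)$. The linear term has mean zero and is $O(\Delta/n^2)$, so its integral over $\Omega$ is $O\{n^{-2}E(\Delta;\Omega^c)\}=O(n^{-3}E\Delta^2)$. Both contributions are $O(n^{-2})$.

For the second term, on $\Omega$,

$$(c'\hat A^{-1}z)^2\le(1+\delta)(c'A^{-1}z)^2+C\Delta^2|z|^2/n^4,$$

and the last quantity has mean $O(H/n^3)$. This proves the bound (A.3).

Now return to the given scale of $W$. Inequalities (A.4) and $\sum g_kg_k'/G_k\le I$ imply that $2A-B\ge QI$. Hence

$$A^{-1}BA^{-1}\le2A^{-1}-QA^{-2}\le Q^{-1}I.\qquad\square$$

*Proof of the upper bounds in theorems 1 and 2.* When $s\ge\frac12$, Riemann sums give

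$$\sum(2w_k-w_k^2)\ge n-m\Big\{\delta+\int(1-w)^2+o(1)\Big\}.$$

Whenever all $w_k\le1$, the last maximum in $Q$ is at most $(1+\delta)\max w_k^2F_kG_k$.

In case (i), $\max w_k^2F_k\le m\{\kappa^2L^2+o(1)\}$ and $\max F_kG_k=o(m)$. If $\gamma=\alpha+\frac12$, the same weights make both quantities $O(m)$. In case (ii) and when $s=\frac12$, we have $\max F_k=o(m)$ and $\max w_k^2F_kG_k\le m\{\kappa^2\Lambda^2+o(1)\}$. Lemma 1 gives the required bounds in these cases.

In cases (iii) and (iv), $\max F_k=O(1)$. Choose a fixed $u^*$ such that $(1+\delta)F_k\le1$ for $k>u^*m$ and all large $n$. For these $k$ the square bracket in $Q$ is not positive. For $\delta m<k\le u^*m$ we eventually have $(1+\delta)F_k\le(1+2\delta)F(k/m)$, so by equation (3.3) the bracket is at most $\mu(k/m)^{2\gamma}$. The last maximum in $Q$ is thus zero in case (iii), where $\mu=0$, and at most $m\{\mu M^2+o(1)\}$ in case (iv). Let $\delta\to0$ and use dominated convergence. The substitution $u\mapsto L^{1/\alpha}u$ shows that $\int(1-w_0)^2$ is the constant in case (iii).

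If $s<\frac12$, scale the weights as $w_k=\kappa n^{2s-1}h_k^s$ for $k>\delta n$. Then

$$Q\ge n^{2s}\Big\{2\kappa\int_\delta^1h^s-(1+\delta)\kappa^2\Lambda^2+o(1)\Big\},$$

and we take $\kappa=\Lambda^{-2}\int h^s$. $\square$

For all the lower bounds we take $\eta$ to be normal, and set the last $p-1$ components of $\beta$ and columns of $g$ equal to zero. The corresponding columns of $X$ are then independent noise. We may therefore assume that $p=1$, and we write $X=x$ and $N=\|x\|^2$. As $N$ is stochastically at least $\chi^2_n$, we have $EN^{-j}=O(n^{-j})$ for each fixed $j$.

The priors for $f$ and $g$ will be normal, or finite mixtures of normals, as in Pinsker (1980). Under each component, $\sum f_k^2/F_k$ and $\sum g_k^2/G_k$ will be weighted sums of independent $\chi_1^2$ variables. The weights will be $O(1/m)$, with totals whose upper limits are less than 1. By Bernstein's inequality, the prior probability of violating inequalities (2.1) is then exponentially small in $m$. Since estimators may be truncated to $[-B_0,B_0]$, this event can be ignored.

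Independently of everything else, $\beta$ has density $\varphi^2$, where $\varphi$ is a fixed continuously differentiable function supported in $[-B_0,B_0]$. The next lemma, which is in the spirit of Bickel (1981), shows that the bound on $\beta$ is of little help.

**Lemma 2.** If $\beta$ is independent of $(\omega,\mathcal S)$, then every estimator $T$ based on $\beta+\omega$ and $\mathcal S$ satisfies

$$E(T-\beta)^2\ge E\operatorname{var}(\omega\mid\mathcal S)-16\,E\omega^4\int(\varphi')^2.$$

*Proof.* By conditioning, it suffices to treat trivial $\mathcal S$. The density of $\beta+\omega$ is $\pi_0(t)=E\varphi(t-\omega)^2$, and the Bayes risk is

$$\operatorname{var}(\omega)-\int\frac{\operatorname{cov}\{\omega,\varphi(t-\omega)^2\}^2}{\pi_0(t)}\,dt.$$

Let $\tilde\omega$ be an independent copy of $\omega$, and put $\varphi_1=\varphi(t-\omega)$ and $\varphi_2=\varphi(t-\tilde\omega)$. The covariance equals $\frac12E(\omega-\tilde\omega)(\varphi_1-\varphi_2)(\varphi_1+\varphi_2)$. Its square is at most $\pi_0(t)E(\omega-\tilde\omega)^2(\varphi_1-\varphi_2)^2$. Finally,

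$$\int(\varphi_1-\varphi_2)^2dt\le(\omega-\tilde\omega)^2\int(\varphi')^2,\qquad E(\omega-\tilde\omega)^4\le16E\omega^4.\qquad\square$$

The next lemma uses a two-point error law to make a linear rule Bayes. That device goes back to Hodges and Lehmann (1950).

**Lemma 3.** Let $r_k\ge0$ and $0\le v_k\le C$, with $v_k>0$ whenever $r_k>0$. Suppose that both of the sums

$$\sum\frac{v_k}{G_k},\qquad\sum_{r_k>0}\frac{r_k^2(1+v_k)^2}{v_kF_k}\tag{A.5}$$

have terms $O(1/m)$ and upper limits less than 1. Then, for any $\tau$,

$$R_n\ge\Big\{\tau^2+\sum(1+v_k)(1-\tau r_k)^2\Big\}^{-1}-O\Big\{n^{-2}+\Big(n^{-1}\sum r_k\Big)^4\Big\}.$$

If all the $r_k$ are equal, the same bound holds for $R_n^N$.

*Proof.* Take independent $g_k\sim N(0,v_k)$ and an independent random sign $S$. Put $f_k=Sr_k(1+v_k)g_k/v_k$, with $f_k=0$ if $r_k=0$. The sums (A.5) are the prior means of the two constraints.

The $x_k$ are independent $N(0,1+v_k)$. Regressing $g_k$ on $x_k$ gives $f=S\bar f+\zeta$, where $\bar f_k=r_kx_k$. Here $\zeta$ is $S$ times a centred normal vector that is independent of $(x,S)$, so $\zeta$ is itself independent of $(x,S)$. We reveal $\zeta$ to the statistician.

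Write $\bar f=\lambda x+\ell e$, where $\lambda=x'\bar f/N$, $\ell\ge0$ and $e$ is a unit vector orthogonal to $x$. Given $(x,S)$, let the component of $\varepsilon$ orthogonal to $e$ be standard normal. Independently, let $Z=S\ell+e'\varepsilon$ take the two values $\pm(1+\ell^2)^{1/2}$ and have mean $S\ell$. Then $e'\varepsilon$ has mean 0 and variance 1, so assumption (b) holds for each value of $S$. Bayes's formula gives $\operatorname{var}(S\mid x,Z)=1/(1+\ell^2)$.

If all the $r_k$ are equal, then $\ell=0$. In that case we may instead take $\varepsilon$ to be standard normal, and the same formula holds.

Apply lemma 2 with $\mathcal S$ consisting of $x$, $\zeta$ and the part of $y-\zeta$ orthogonal to $x$. The remaining observation is

$$x'(y-\zeta)/N=\beta+\omega,\qquad\omega=S\lambda+x'\varepsilon/N.$$

We have $\operatorname{var}(\omega\mid\mathcal S)=1/N+\lambda^2/(1+\ell^2)$. Its reciprocal is

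$$N-\frac{(x'\bar f)^2}{1+\|\bar f\|^2}=\min_\tau\big(\tau^2+\|x-\tau\bar f\|^2\big).$$

Jensen's inequality gives the main term. For the remainder, $E\omega^4\le C(EN^{-2}+E\lambda^4)$ and $\lambda=\sum r_kx_k^2/N$. The Cauchy–Schwarz and Minkowski inequalities give $E\lambda^4=O\{(n^{-1}\sum r_k)^4\}$. $\square$

*Proof of the lower bounds in theorems 1 and 2.* Unless stated otherwise, the prior quantities below are zero for $k\le\delta m$, and profiles are evaluated at $k/m$.

*The case $\gamma\ge\alpha+\frac12$.* Take $g=0$, normal errors and independent $f_k\sim N(0,p_k)$. Here $p_k=(1-\delta)(1/w-1)$, and $w=\min(1,\kappa u^\alpha)$ is the profile for $\Pi(\alpha,L)$. By equations (A.1) and (A.2), with $(\alpha,L)$ in place of $(s,\Lambda)$,

$$\limsup\sum\frac{p_k}{F_k}\le\frac{1-\delta}{\kappa L^2}\int(1-w)u^\alpha=1-\delta.$$

Given $x$, the generalized least squares statistic is sufficient for $\beta$. It is normal with variance $\{\sum x_k^2/(1+p_k)\}^{-1}$, and the $p_k$ are bounded. Lemma 2 and Jensen's inequality give

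$$R_n^N\ge\Big\{\sum(1+p_k)^{-1}\Big\}^{-1}-O(n^{-2}).$$

As $n\to\infty$ and then $\delta\to0$, the quantity $m^{-1}\{n-\sum(1+p_k)^{-1}\}$ tends to $\int(1-w)=\Pi(\alpha,L)$.

*Case (ii) and the case $s=\frac12$.* With $w$ and $\Gamma$ as in equation (A.2), take

$$\tau=\frac{\Gamma m^{1/2}}{1-\delta},\qquad r_k=\frac{1-w}\tau,\qquad v_k=r_k\frac ML(mh_k)^{\alpha-\gamma}.$$

Since $|\alpha-\gamma|<\frac12$, we have $\max v_k\to0$ and $\sum v_k=o(m)$. Both sums (A.5) are asymptotic to $\sum r_k(mh_k)^s/(n\Lambda)$, and their terms are $O(1/m)$. As $n=m^{s+1/2}$, equation (A.2) shows that their upper limits are at most $1-\delta$.

The expression in braces in lemma 3 is

$$n-m\Big\{\int_{u>\delta}(1-w^2)-\frac{\Gamma^2}{(1-\delta)^2}+o(1)\Big\},$$

and the remainder is $O(n^{-2})$. By equation (A.2), $\int(1-w^2)-\Gamma^2=\int(1-w)$, which is $\Pi(s,\Lambda)$ or $D_0$.

*Cases (iii) and (iv).* Let $w=w_\mu$, with $\mu=0$ in case (iii) and $\mu$ the minimizer in case (iv). Put

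$$v=\frac{1-w}{w(1+F)-1}$$

where $w<1$, and $v=0$ elsewhere. The denominator is at least 1 by equation (3.3). So $v$ is continuous, has bounded support and takes values in $[0,1]$. Direct calculation gives

$$(1-w)(1+v)=wvF,\qquad1-(1+v)w=(1-w)^2+\mu u^{2\gamma}v.\tag{A.6}$$

Differentiating equation (3.3) shows that the derivative of $\int(1-w_\mu)^2$ in $\mu$ is $-\int u^{2\gamma}v$. In case (iv), therefore, $\int u^{2\gamma}v\le M^2$, with equality if $\mu>0$. In both cases it follows that $\int\{1-(1+v)w\}=D$.

In lemma 3 take

$$v_k=(1-\delta)v,\qquad r_k=\frac{1-w}\tau,\qquad\tau^2=\frac m{(1-\delta)^2}\int w(1-w)(1+v).$$

The first sum in (A.5) tends to zero in case (iii), and has upper limit at most $1-\delta$ in case (iv). By equation (A.6), $(1-w)^2(1+v)^2/(vF)=w(1-w)(1+v)$, so the second sum also has upper limit at most $1-\delta$. All the terms are $O(1/m)$, and the remainder in lemma 3 is $O(n^{-2})$.

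Write the expression in braces as $n-mD'$. As $n\to\infty$ and then $\delta\to0$,

$$D'\to\int\{1-(1+v)w^2-w(1-w)(1+v)\}=\int\{1-(1+v)w\}=D.$$

*The case $s<\frac12$.* For every $k$, including $k\le\delta n$, take

$$r_k=r=\frac{(1-\delta)\Lambda n^{-s}}{\int(h+\delta)^s},\qquad v_k=r\frac ML\{n(h_k+\delta)\}^{\alpha-\gamma}.$$

Then $v_k=O(n^{-2\gamma})$. For large $n$, condition G gives $a_k\le\{n(h_k+\delta)\}^\alpha$ and $b_k\le\{n(h_k+\delta)\}^\gamma$ for all $k$. Both sums (A.5) therefore have terms $O(1/n)$ and upper limits at most $1-\delta$. With $\tau=1/r$, lemma 3 gives $R_n^N\ge r^2\{1-o(1)\}$.

Since $R_n\ge R_n^N$, theorems 1 and 2 are proved. So is the last assertion of theorem 3. $\square$

*Proof of inequalities (5.2).* Let $w$ and $\Gamma$ be as in equation (A.2).

For the lower bound we use a one-dimensional subfamily, as in Donoho (1994). Put

$$\theta_j^*=\frac{1-\delta}\Gamma\int_{u_{j-1}}^{u_j}(1-w),\qquad\phi_j=\frac LMu_j^{\gamma-\alpha}\theta_j^*,\qquad\chi_j=\frac MLu_j^{\alpha-\gamma}\theta_j^*.$$

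For a fine grid, equation (A.2) shows that $(S\theta^*,\phi,\chi)\in\mathcal T$ whenever $|S|\le1$. In this subfamily a sufficient statistic is $N(S\ell,1)$, where $\ell^2=\sum\theta_j^{*2}/l_j$.

The minimax risk for the mean of a unit normal variable, when the mean is bounded by $\ell$, is at least $0.8\,\ell^2/(1+\ell^2)$ (Donoho *et al.*, 1990). Thus $\rho\ge0.8(\sum\theta_j^*)^2/(1+\ell^2)$. Refining and extending the grid, and letting $\delta\to0$, we obtain

$$\rho\ge\frac{0.8\,\{\int(1-w)\}^2}{\Gamma^2+\int(1-w)^2}=0.8\,\Pi(s,\Lambda).$$

For the strict upper bound we perturb the linear rule, following Sacks and Strawderman (1982). Consider observing $dY=\theta(u)\,du+d\mathbb B(u)$, where $\mathbb B$ is Brownian motion and $\int u^s|\theta|\le\Lambda$. Each point of $\mathcal T$ defines such a function, equal to $\theta_j/l_j$ on $(u_{j-1},u_j]$ and zero elsewhere. For these functions the increments of $Y$ over the grid are sufficient. It is therefore enough to find one estimator of $\int\theta$ with maximum risk below $\Pi(s,\Lambda)$.

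Let $\kappa u_*^s=2$, and put

$$T_1=\int(1-w)\,dY,\qquad T_2=\int_0^{u_*}w\,dY,\qquad d_1=\int w\theta,\qquad d_2=ET_2.$$

Then $T_1$ has bias $-d_1$, and

$$|d_2|+2|d_1-d_2|\le\int\kappa u^s|\theta|\le\Gamma.\tag{A.7}$$

With $\lambda=\pi/(2\Gamma)$, the risk of $T_1+\delta\sin(\lambda T_2)$ is at most

$$\int(1-w)^2+d_1^2+2\delta e^{-\lambda^2\operatorname{var}(T_2)/2}\{\lambda\operatorname{cov}(T_1,T_2)\cos\lambda d_2-d_1\sin\lambda d_2\}+\delta^2.$$

On the compact set (A.7) we have $d_1^2\le\Gamma^2$, with equality only at $d_1=d_2=\pm\Gamma$. At these two points the term in braces is $-\Gamma$, so it is below $-\Gamma/2$ in a neighbourhood of them. Outside that neighbourhood, $d_1^2$ is bounded away from $\Gamma^2$. For small $\delta$ the maximum risk is therefore strictly less than $\int(1-w)^2+\Gamma^2=\Pi(s,\Lambda)$. $\square$

*Proof of equation (5.1).* We begin with a scaling property. Let $\lambda>1$, and let $\psi_0$ be a bounded estimator for the problem on $\mathcal T$. Define

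$$\psi(Z)=\lambda E\psi_0\big[\{Z+(\lambda^2-1)^{1/2}\zeta\}/\lambda\big],$$

where the expectation is over an independent copy $\zeta$ of the noise. This function is bounded and continuous in the noisy observations. Jensen's inequality gives

$$r(\lambda\mathcal T)\le\lambda^2r(\mathcal T),\tag{A.8}$$

and the same holds with any positive multiple of $\mathcal T$ in place of $\mathcal T$. For a given grid, let $\mathcal K_j=\{k:u_{j-1}<k/m\le u_j\}$. We also write $U=f+\varepsilon$.

*Upper bound.* Take $u_j=\delta(1+\delta)^j$, with $J$ the first index for which $u_J\ge1/\delta$, and put $\lambda=(1+\delta)^{2s}$. There is a bounded continuous estimator $\psi$ whose risk on $\lambda\mathcal T$ is less than $\lambda^2\rho+\delta$. For $\alpha=\gamma$ this follows from the construction above.

For $\alpha\ne\gamma$, the construction gives such an estimator for each value of the known vector. Its risk is continuous in $\theta$ and $\lambda\mathcal T$ is compact, so it remains valid for neighbouring values. Combine finitely many of these estimators by a continuous partition of unity in the known vector. By convexity of the loss, the result has the stated risk.

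Let $W$ be the projection on the frequencies $k>\delta m$. Let $\hat\beta$ be the corresponding estimator (3.1), $\hat U=y-X\hat\beta$ the residual vector and $x$ the first column of $X$. Let $Z$ consist of the statistics

$$m^{-1/2}\sum_{\mathcal K_j}x_k\hat U_k,\qquad\frac{m^{2\alpha}}n\sum_{\mathcal K_j}(\hat U_k^2-1),\qquad\frac{m^{2\gamma}}n\sum_{\mathcal K_j}(x_k^2-1).$$

The second group is used only if $\alpha\le\gamma$, and the third only if $\gamma\le\alpha$. Our estimator is the truncation of

$$c'\hat\beta-m^{1/2}n^{-1}\psi(Z).\tag{A.9}$$

Write $\bar g$ for the first column of $g$, and put

$$\theta_j=m^{-1/2}\sum_{\mathcal K_j}f_k\bar g_k,\qquad\phi_j=\frac{m^{2\alpha}}n\sum_{\mathcal K_j}f_k^2,\qquad\chi_j=\frac{m^{2\gamma}}n\sum_{\mathcal K_j}\bar g_k^2.$$

For large $n$ this point lies in $\lambda\mathcal T$, by condition G and the identity $n^2m^{-2s}=m$.

We use the notation of lemma 1. The event $\Omega^c$ contributes $O(n^{-2})$ to the risk. Given $X$, the vector $X'W\varepsilon$ is independent of $W\hat U$, and hence of $Z$. The contribution of $\Omega$ is therefore at most

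$$E(c'\hat A^{-1}c;\Omega)+\frac m{n^2}E\big[\{nm^{-1/2}c'\hat A^{-1}z-\psi(Z)\}^2;\Omega\big].$$

The expansion in lemma 1 bounds the first term by $(n-\delta m)^{-1}+O(n^{-2})$.

For the second term, equation (A.1) gives $\|Wf\|^2=o(m)$, $\|Wg\|^2=o(m)$ and $|g'Wf|^2=O(m)$. Also $nA^{-1}\to I$, and $\|\hat A^{-1}-A^{-1}\|\le C\Delta/n^2$ on $\Omega$. Thus $nm^{-1/2}c'\hat A^{-1}z$ differs from $m^{-1/2}\bar g'Wf$ by $o(1)$ in mean square on $\Omega$. The frequencies above $u_Jm$ contribute at most $\Lambda\delta^s+o(1)$ in absolute value to $m^{-1/2}\bar g'Wf$, and the others contribute $\sum\theta_j$.

It remains to find the limit law of $Z$. We have $\hat\beta-\beta=O_p(n^{-1/2})$. Replacing $\hat U$ by $U$ therefore changes each sum in $Z$ by $O_p(mn^{-1/2})=o_p(m^{1/2})$. After this replacement, the terms that are linear in the noise have variance $o(m)$.

Let $\bar\eta$ be the first column of $\eta$. The purely random terms are the sums of $\bar\eta_k\varepsilon_k$, $\varepsilon_k^2-1$ and $\bar\eta_k^2-1$ over $\mathcal K_j$. Divided by $m^{1/2}$, these are asymptotically independent and normal, with variances $l_j$, $2l_j$ and $2l_j$. If $\alpha=\gamma$, then $m^{2\alpha}/n=m^{-1/2}$. Otherwise the multiplier in the group that is used is $o(m^{-1/2})$.

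Hence, along any sequence of parameters for which $(\theta,\phi,\chi)$ converges, $Z$ converges in law to the observation of Section 5. By compactness and the choice of $\psi$,

$$\limsup\frac{n^2}m\Big(R_n^N-\frac1n\Big)\le\delta+\{(\lambda^2\rho+\delta)^{1/2}+\Lambda\delta^s\}^2.$$

The right-hand side tends to $\rho$ as $\delta\to0$.

*Lower bound.* Fix any grid. In a normal problem with a compact parameter set and a continuous estimand, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Le Cam, 1986). By inequality (A.8), there is such a prior on $(1-\delta)\mathcal T$ with Bayes risk at least $(1-\delta)^2r(\mathcal T)-\delta$. If $\alpha\ne\gamma$, the known vector is constant under this prior.

Given $(\theta,\phi,\chi)$, take the pairs $(f_k,g_k)$ to be independent, centred and normal. For $k\in\mathcal K_j$ their covariance matrix is

$$\frac1{|\mathcal K_j|}\begin{pmatrix}nm^{-2\alpha}\phi_j&m^{1/2}\theta_j\\m^{1/2}\theta_j&nm^{-2\gamma}\chi_j\end{pmatrix},$$

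and they are zero for all other $k$. The matrix is non-negative definite because $\theta_j^2\le\phi_j\chi_j$. The two constraints have conditional means at most $1-\delta+o(1)$, with terms $O(1/m)$.

Apply lemma 2 with $\mathcal S=(x,\;y-xx'y/N)$ and $\omega=x'f/N+x'\varepsilon/N$. Given $x$, the variable $x'\varepsilon$ is independent of $(f,\mathcal S)$. Moreover $\mathcal S$ is a function of $(x,U)$. Consequently

$$E\operatorname{var}(\omega\mid\mathcal S)\ge\frac1{EN}+E\operatorname{var}(x'f/N\mid x,U).$$

Here $EN=n+o(m)$, and $n/N\to1$ in every mean. Given $(\theta,\phi,\chi)$, the normal quadratic form $m^{-1/2}x'f$ has mean $\sum\theta_j$ and variance $o(1)$. It therefore converges to $\sum\theta_j$ in every mean. It follows that $E\omega^4=O(n^{-2})$ and

$$\frac{n^2}m\Big(R_n^N-\frac1n\Big)\ge E\operatorname{var}\Big(\sum\theta_j\Bigm|x,U\Big)-o(1).\tag{A.10}$$

Given $(\theta,\phi,\chi)$, the pairs $\zeta_k=(U_k,x_k)'$ are independent and normal. If $\alpha=\gamma$, their covariance matrix on $\mathcal K_j$ is $I+m^{-1/2}\{\Theta_j/l_j+o(1)\}$, where $\Theta_j$ has diagonal entries $\phi_j,\chi_j$ and off-diagonal entry $\theta_j$.

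If $\alpha\ne\gamma$, one coordinate has a known variance tending to 1, and the other has variance $1+o(m^{-1/2})$. After standardizing the former, the same formula holds with the diagonal of $\Theta_j$ replaced by zero.

In either case, the log-likelihood ratio against standard normal pairs is

$$\sum_j\Big\{\frac1{2l_jm^{1/2}}\sum_{\mathcal K_j}\operatorname{tr}\Theta_j(\zeta_k\zeta_k'-I)-\frac{\operatorname{tr}\Theta_j^2}{4l_j}\Big\}+o_p(1).$$

By the central limit theorem, these ratios converge jointly in law to those of the problem in Section 5. For a finite parameter set, such convergence implies convergence of Bayes risks (Le Cam, 1986). The right-hand side of inequality (A.10) thus has limit at least $(1-\delta)^2r(\mathcal T)-\delta$. Let $\delta\to0$ and take the supremum over grids. $\square$

*Justification of example 1.* Put

$$\mathcal Q(f)=\int(f^{(\nu)})^2,\qquad\mathcal N(f)=\int f^2q,\qquad\mathcal N_n(f)=n^{-1}\sum f(t_i)^2.$$

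Among functions with given values at the $t_i$, the natural spline interpolant minimizes $\mathcal Q$, and it is linear in those values. In the Demmler–Reinsch basis the minimum is $n^{-1}\sum\lambda_kf_k^2$, with $\lambda_k$ non-decreasing. The two classes in the example are therefore exactly ellipsoids of the form (2.1).

Let $d_n=o(1/m)$ be the uniform distance between the two distribution functions. We use integration by parts and the interpolation inequality $\|f'\|\le C(m\|f\|+m^{1-\nu}\|f^{(\nu)}\|)$ in $L_2[0,1]$. They give

$$|\mathcal N_n-\mathcal N|\le2d_n\|f\|\,\|f'\|\le Cd_nm\,(\mathcal N+m^{-2\nu}\mathcal Q).$$

The quotients $\mathcal N_n/(\mathcal N_n+m^{-2\nu}\mathcal Q)$ and $\mathcal N/(\mathcal N+m^{-2\nu}\mathcal Q)$ thus differ by $o(1)$, uniformly in $f$. By the max–min principle, uniformly in $k\le n$,

$$(1+m^{-2\nu}\lambda_k)^{-1}-(1+m^{-2\nu}\bar\lambda_k)^{-1}\to0,$$

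where $\bar\lambda_k$ is the $k$th eigenvalue of $\mathcal Q$ relative to $\mathcal N$.

Weyl's formula states that $\bar\lambda_k/(\pi k/I_q)^{2\nu}\to1$, where $I_q=\int q^{1/(2\nu)}$ (Birman and Solomyak, 1980). Condition G follows with $a_k=b_k=(I_q/\pi)^\nu\lambda_k^{1/2}$, $L=(I_q/\pi)^\nu L_0$ and $M=(I_q/\pi)^\nu M_0$. $\square$

## REFERENCES

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020) Bias-aware inference in regularized regression models. *Preprint arXiv:2012.14823*.

Bickel, P. J. (1981) Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, **9**, 1301–1309.

Birman, M. Sh. and Solomyak, M. Z. (1980) *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*. Providence: American Mathematical Society.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006) Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, **34**, 169–201.

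Demmler, A. and Reinsch, C. (1975) Oscillation matrices with spline smoothing. *Numer. Math.*, **24**, 375–382.

Donald, S. G. and Newey, W. K. (1994) Series estimation of semilinear models. *J. Multiv. Anal.*, **50**, 30–40.

Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.*, **22**, 238–270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Golubev, G. and Härdle, W. (2000) Second order minimax estimation in partial linear models. *Math. Meth. Statist.*, **9**, 160–175.

———(2002) On adaptive smoothing in partial linear models. *Math. Meth. Statist.*, **11**, 98–117.

Gu, Y. (2026) Optimal use of a black-box learner in semiparametric estimation. *Preprint arXiv:2607.21541*.

Heckman, N. E. (1988) Minimax estimates in a semiparametric model. *J. Amer. Statist. Ass.*, **83**, 1090–1096.

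Hodges, J. L. and Lehmann, E. L. (1950) Some problems in minimax point estimation. *Ann. Math. Statist.*, **21**, 182–197.

Hu, H. and Simchi-Levi, D. (2026) Sharp structure-agnostic minimax risk for partial linear models. *Preprint arXiv:2609.07997*.

Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory*. New York: Springer.

Linton, O. (1995) Second order approximation in the partially linear regression model. *Econometrica*, **63**, 1079–1112.

Pinsker, M. S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transm.*, **16**, 120–133.

Rice, J. (1986) Convergence rates for partially splined models. *Statist. Probabil. Lett.*, **4**, 203–208.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates. *Electron. J. Statist.*, **3**, 1305–1321.

Robinson, P. M. (1988) Root-N-consistent semiparametric regression. *Econometrica*, **56**, 931–954.

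Sacks, J. and Strawderman, W. (1982) Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* (eds S. S. Gupta and J. O. Berger), vol. 2, pp. 287–304. New York: Academic Press.

Speckman, P. (1985) Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.*, **13**, 970–983.

———(1988) Kernel smoothing in partial linear models. *J. R. Statist. Soc.* B, **50**, 413–436.

Whittle, P. (1960) Bounds for the moments of linear and quadratic forms in independent variables. *Theor. Probabil. Appl.*, **5**, 302–305.
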